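\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_s}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{{\sf TV}}

\title{Shape-Constrained Density Estimation with Contaminated Data:\\ Local Minimax Rates and Adaptation without Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimation of a density $f$ at a point $x\in\R^d$ from $n$ observations drawn from $(1-\epsilon)P_f+\epsilon G$, with $G$ arbitrary. Liu and Gao showed that over H\"older classes no estimator adapts to both the smoothness of $f$ and the proportion $\epsilon$. We show that a qualitative assumption removes this obstruction in every dimension. Let $f$ be log-concave, or more generally $s$-concave with $s>-1/d$. Under relative error, the local minimax rate at $(f,x)$ is
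$$\tau=\inf\{t\in(0,1]:\ nt^2\mu(t)\ge1,\ \ t\mu(t)\ge\epsilon\},$$
where $\mu(t)$ is $f(x)$ times the volume of an explicit convex body. One affine equivariant estimator attains this rate at every $f$, every $x$ in the interior of the support, every $n$ and every $\epsilon$, with no logarithmic factor. It involves no bandwidth, noise threshold or bound on $\epsilon$. In particular, it attains the squared rate $n^{-\frac{2\beta}{2\beta+d}}\vee\epsilon^{\frac{2\beta}{\beta+d}}$ simultaneously over H\"older smoothness $\beta\in[1,2]$ and over $\epsilon$. The same estimator tolerates adversarial replacement of observations, and it attains the improved optimal rate when the contamination has a bounded density.
\end{abstract}

\section{Introduction}

In Huber's contamination model one observes
\begin{equation}\label{eq:model}
X_1,\dots,X_n\stackrel{\rm iid}{\sim}(1-\epsilon)P_f+\epsilon G,
\end{equation}
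where $P_f$ has density $f$ on $\R^d$ and $G$ is unknown. The target is $f(x)$ at a given point. Liu and Gao \cite{LG} found the minimax squared error over a H\"older class of smoothness $\beta$ to be
\begin{equation}\label{eq:LG}
n^{-\frac{2\beta}{2\beta+d}}\vee\epsilon^{\frac{2\beta}{\beta+d}}.
\end{equation}
They also found that this rate is out of reach unless $\beta$ or $\epsilon$ is known. A narrow bump at $x$ may belong to a rough density, or it may be a cluster of outliers on top of a smooth one, and no amount of data decides which. Zhang and Ren \cite{ZR} obtained a corresponding impossibility for $L_p$ losses. In practice neither number is known. The remedies listed in \cite{LG} are to assume one of them, or to restrict the contamination.

This paper shows that all three can be avoided when $f$ satisfies a standard shape constraint. We work with $s$-concave densities for a fixed $s\in(-1/d,0]$. The case $s=0$ is log-concavity, and negative $s$ admits heavy tails, such as those of multivariate Student and Cauchy laws. No quantitative bound is placed on $f$.

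We first determine the difficulty of the problem at each individual $(f,x)$. It is a number $\tau$ computed from the volumes of a family of convex bodies around $x$ (Theorem \ref{thm:rate}). Our main result is that a single estimator has error of order $\tau$, with sub-Gaussian tails, for all $(f,x,n,\epsilon,G)$ (Theorem \ref{thm:main}). It therefore adapts at once to the contamination proportion, to local smoothness, to anisotropy in unknown directions, and to the position of $x$ in the tails or near the boundary. Over $s$-concave H\"older densities it attains (\ref{eq:LG}) with neither $\beta$ nor $\epsilon$ given.

The usual tools for adaptation compare differences of estimators with a known bound on one of the two sources of error. Lepski's method \cite{Lep} needs the noise level, and its reverse version in \cite{LG} needs the bias. Here both are unknown. In deterministic inverse problems, the difficulty of regularizing without a noise level is known as Bakushinskii's veto \cite{Bak}. Nor can we pass through a confidence interval, because no honest interval adapts to $\epsilon$ (Theorem \ref{thm:limits}). Our estimator instead takes a supremum of extrapolations over all scales, and never locates the scale at which the errors balance.

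The closest earlier work concerns univariate convex regression without contamination. The local benchmark we use is that of Cai and Low \cite{CL}. Estimators with a bias of known sign appear in \cite{Dum}, and Cai, Low and Xia \cite{CLX} reverse the sign by extrapolating between two scales, a device we borrow. Multivariate bands that adapt over H\"older classes are built in \cite{DMS}. All these procedures are calibrated by a known noise level. Pointwise theory for univariate log-concave and $s$-concave densities is developed in \cite{BRW,HW,DHS,Wal}, and \cite{SW} gives asymptotic pointwise lower bounds at smooth multivariate densities. Global risks are studied in \cite{FGKS,KDR}, and robust univariate estimators under Hellinger and $L_1$ losses in \cite{BB,BHM}. Instance-optimal estimation of a location parameter under shape constraints is treated in \cite{WG}. Our convex bodies are versions of Macbeath regions \cite{Mac}, and their comparison with caps is a classical theme of convex geometry \cite{BL}.

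Section \ref{sec:rate} gives the local minimax rate and Section \ref{sec:adapt} the theory of adaptation. Structured contamination is treated in Section \ref{sec:struct}. Section \ref{sec:disc} discusses the scope of the results, and Section \ref{sec:proofs} contains the proofs.

As for notation, $|A|$ is the volume of $A$, and $\|u\|_D=\inf\{r>0:u\in rD\}$ is the gauge of a convex set $D$. Ellipsoids are closed, nondegenerate and centered at the origin. We write $a\vee b$ and $a\wedge b$ for maximum and minimum, $Pa=\int a\,dP$, and $\chi^2(\wt f,f)=\int\wt f^2/f-1$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$ and $s$.

\section{Local Minimax Rates with Arbitrary Contamination}\label{sec:rate}

\subsection{Results and Implications}

Fix $s\in(-1/d,0]$ and put $\alpha=-s$. Define
$$h(y)=(1+\alpha y)^{-1/\alpha},\qquad y\in(-1/\alpha,\infty],$$
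which is read as $h(y)=e^{-y}$ when $\alpha=0$. The class $\F$ of $s$-concave densities consists of all densities $f$ for which $h^{-1}\circ f$ is convex and lower semicontinuous. Thus $f^s$ is convex when $s<0$, and $\log f$ is concave when $s=0$. Throughout, $\epsilon\le1/2$ and $x$ is an interior point of $\{f>0\}$.

Write $f(x+u)=f(x)h(\varphi(u))$, so that $\varphi$ is convex and $\varphi(0)=0$. For $t\in(0,1]$, let
$$M_t=\{u:\ \varphi(u)+\varphi(-u)\le t,\ \ \varphi(u)\vee\varphi(-u)\le1\},\qquad \mu(t)=f(x)|M_t|.$$
On the symmetric convex body $M_t$, the function $\varphi$ is within $t$ of a linear function and $f(x+\cdot)$ is comparable to $f(x)$. Define
\begin{equation}\label{eq:tau}
\tau=\tau_{f,x}(n,\epsilon)=\inf\{t\in(0,1]:\ nt^2\mu(t)\ge1,\ \ t\mu(t)\ge\epsilon\},
\end{equation}
with $\inf\emptyset=1$. For $n=\infty$ the first condition is dropped.

Since $\F$ is affine invariant, we measure error by the relative distance
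$$\rho(y,z)=\frac{|y-z|}{y\vee z}=1-e^{-|\log(y/z)|}.$$
This is a metric on $[0,\infty]$, where $0$ and $\infty$ are at distance one from every other point. Following \cite{CL}, the local minimax risk is that of the hardest two-point problem containing $f$:
$$\mathcal R(f,x,n,\epsilon)=\sup_{\wt f\in\F}\ \inf_{\wh f}\ \max_{f'\in\{f,\wt f\}}\ \sup_G\ \E_{((1-\epsilon)P_{f'}+\epsilon G)^n}\,\rho^2\big(\wh f,f'(x)\big).$$
The estimator in this definition knows $\epsilon$ and knows that the density is one of two candidates.

\begin{thm}\label{thm:rate}
For all $f\in\F$ and all $x,n,\epsilon$, we have $\mathcal R(f,x,n,\epsilon)\asymp\tau_{f,x}^2(n,\epsilon)$.
\end{thm}

The rate is easy to evaluate. If $\mu(t)\asymp t^\nu$, with constants that may now depend on $(f,x)$, then
$$\tau^2\asymp n^{-\frac2{2+\nu}}\vee\epsilon^{\frac2{1+\nu}}.$$
\begin{itemize}
\item If $\varphi$ has a positive definite Hessian at $0$, as for Gaussian and Student densities, then $\nu=d/2$.
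\item Suppose $\varphi(u)+\varphi(-u)\asymp\sum_{j\le k}|a_j^Tu|^{\beta_j}$ near $0$, for linearly independent $a_j$ and exponents $\beta_j\ge1$. Then $\nu=\sum_j1/\beta_j$.
\item If $\varphi$ is linear near $0$, then $\nu=0$ and the rate is $n^{-1}\vee\epsilon^2$.
\end{itemize}
The formula also covers points that move with $n$. For the uniform density on the unit ball and a point at distance $\delta$ from the boundary, $\mu(t)\asymp\delta^{(d+1)/2}$. For the standard Gaussian density with $s=0$ and $\|x\|\ge1$, we have $\mu(t)\asymp f(x)t^{(d-1)/2}(\sqrt t\wedge\|x\|^{-1})$.

\subsection{Lower Bounds}

One family of alternatives accounts for both conditions in (\ref{eq:tau}).

\begin{lemma}\label{lem:alt}
For every $t\in(0,1]$ there are $\wt f\in\F$, with the same support as $f$, and $Z\in(0,1]$ such that
$$\rho(\wt f(x),f(x))\gtrsim t,\qquad \chi^2(\wt f,f)\lesssim t^2\mu(t),\qquad 1-Z\lesssim t\mu(t),\qquad 0\le f-Z\wt f\lesssim tf(x).$$
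Moreover, the function $\wt\mu$ associated with $(\wt f,x)$ satisfies $\wt\mu(t)\gtrsim\mu(t)$.
\end{lemma}

In the main case, $\wt f$ is obtained by slicing a cap off the graph of $f$ and renormalizing. The slope of the cut comes from the centroid of a polar body, and this choice makes the removed mass of order at most $t\mu(t)$. If $nt^2\mu(t)$ is small, sampling noise hides the cap. If $t\mu(t)$ is small compared with $\epsilon$, the contamination can put the cap back, as in the argument of \cite{CGR}.

\section{Adaptation Theory with Arbitrary Contamination}\label{sec:adapt}

\subsection{The Estimator}

Let $\bar y=(-1)\vee(y\wedge1)$, and define the nondecreasing weight function
$$w(y)=(1+\alpha\bar y)\,\big(1+\alpha(y\wedge1)\big)_+^{1/\alpha}\in[0,4].$$
For log-concave densities this is $w(y)=e^{y\wedge1}$. For an ellipsoid $E$ and a number $v>0$, set
$$T(E)=\inf_{\theta\in\R^d}\frac1n\sum_{i=1}^nw\big(\theta^T(X_i-x)\big)\one_E(X_i-x),\qquad S(v)=\inf_{E:\,|E|\ge v}\frac{|E|}{T(E)}.$$
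The statistic $T$ is a local, smoothed form of Tukey's depth \cite{Tuk}, and the search over $E$ resembles the minimum volume ellipsoid of \cite{Rou}. The estimator is defined by
\begin{equation}\label{eq:est}
\frac1{\wh f(x)}=\sup_{v>0}\big\{2S(v)-S(\lambda v)\big\},
\end{equation}
where $\lambda>1$ depends only on $d$ and $s$ and is fixed in (\ref{eq:lambda}). If $T$ vanishes identically we set $\wh f(x)=0$. Otherwise $S$ is finite and nondecreasing, and $\wh f(x)\in[0,\infty]$. The estimator is affine equivariant.

The idea behind (\ref{eq:est}) is as follows. The quantity $S(v)$ estimates $1/f(x)$ with a nonnegative bias. At large volumes the bias dominates, and convexity forces it to at least double between $v$ and $\lambda v$. The extrapolation is then at most $1/f(x)$. At small volumes the noise is uncontrolled, but the extrapolation is at most $S(v)$, and hence at most the value of $S$ at the balancing volume. At the balancing volume the extrapolation is accurate. The supremum is therefore accurate wherever the balance occurs.

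\subsection{Unknown Contamination Proportion and Unknown Smoothness}

\begin{thm}\label{thm:main}
Under (\ref{eq:model}), for all $f\in\F$, all $x,n,\epsilon,G$ and all $z>0$,
$$\mathbb P\Big(\rho\big(\wh f(x),f(x)\big)>z\,\tau_{f,x}(n,\epsilon)\Big)\le Ce^{-cz^2}.$$
Consequently $\E\rho^2(\wh f(x),f(x))\lesssim\mathcal R(f,x,n,\epsilon)$. In addition, for $n\ge3$, with probability at least $1-1/n$,
$$\rho\big(\wh f(x),f(x)\big)\le C\,\tau_{f,x}(n/\log n,\epsilon)\quad\mbox{for all $x$ in the interior of $\{f>0\}$}.$$
The same bounds hold for an i.i.d.\ sample from any $P$ with $\TV(P,P_f)\le\epsilon$. They also hold for a sample from $f$ in which an adversary replaces $n\epsilon$ or fewer points after seeing the data.
\end{thm}

To compare with (\ref{eq:LG}), let $\beta\in[1,2]$ and $L\ge1$. Let $\mathcal P_s(\beta,L)$ consist of those $f\in\F$ that satisfy $f\le L$ and $f(x)\ge1/L$, are $L$-Lipschitz, and, if $\beta>1$, have a gradient that is $(\beta-1)$-H\"older with constant $L$.

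\begin{cor}\label{cor:holder}
Under (\ref{eq:model}), for all $\beta\in[1,2]$ and all $L,n,\epsilon$,
$$\sup_{f\in\mathcal P_s(\beta,L)}\sup_G\ \E\rho^2\big(\wh f(x),f(x)\big)\le C_L\Big(n^{-\frac{2\beta}{2\beta+d}}\vee\epsilon^{\frac{2\beta}{\beta+d}}\Big).$$
For each $\beta$ and all sufficiently large $L$, this is the minimax rate over $\mathcal P_s(\beta,L)$ when $\beta$, $L$ and $\epsilon$ are known.
\end{cor}

Since $|\wh f(x)\wedge L-f(x)|\le L\rho(\wh f(x),f(x))$, the same rate holds in squared error after truncation. Thus the shape constraint leaves the rate (\ref{eq:LG}) unchanged, while removing both the impossibility of adaptation and the logarithmic cost of unknown smoothness. The range of $\beta$ is natural: members of $\F$ are locally Lipschitz inside their support, and the local rate at a Gaussian density is that of $\beta=2$.

\subsection{Can the Guarantee Be Improved?}

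Part (i) of the next theorem supports $\tau$ as a benchmark for an individual density. Part (ii) shows that the accuracy of an adaptive estimator cannot be certified from the data.

\begin{thm}\label{thm:limits}
(i) For every $K>0$ there is $\delta=\delta(K,d,s)>0$ with the following property. Suppose $\tau=\tau_{f,x}(n,\epsilon)\le\delta$, and an estimator $\check f$ satisfies
$$\sup_{P:\,\TV(P,P_f)\le\epsilon}\E_{P^n}\rho^2(\check f,f(x))\le\delta\tau^2.$$
Then for some $\wt f\in\F$, its risk on uncontaminated data from $\wt f$ is at least $K\tau^2_{\wt f,x}(n,0)$.

(ii) Suppose an interval covers $f(x)$ with probability at least $1-\gamma$ under (\ref{eq:model}), for a given $\epsilon>0$ and all $f\in\F$ and $G$. Then on uncontaminated data from any $f\in\F$, and for any $n$, its $\rho$-diameter is at least $c\,\tau_{f,x}(\infty,\epsilon)$ with probability at least $1-2\gamma$.
\end{thm}

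\section{Results for Structured Contamination}\label{sec:struct}

It is shown in \cite{LG} that contamination with a smooth, hence bounded, density does less harm and calls for a different bandwidth. Whether the contamination is of this kind is a further unknown. Let $\mathcal R_m$ be defined as $\mathcal R$, with $G$ restricted to have a density bounded by $m$. Put
$$\tau_m=\inf\Big\{t\in(0,1]:\ nt^2\mu(t)\ge1,\ \ t\Big(\mu(t)\vee\frac{f(x)}m\Big)\ge\epsilon\Big\}
=\tau_{f,x}(n,0)\vee\Big[\tau_{f,x}(\infty,\epsilon)\wedge\frac{\epsilon m}{f(x)}\Big].$$

\begin{thm}\label{thm:struct}
If $m\ge2\|f\|_\infty$, then $\mathcal R_m(f,x,n,\epsilon)\asymp\tau_m^2$. If also $\epsilon\le\mu(1)$, then the estimator (\ref{eq:est}) satisfies $\E\rho^2(\wh f(x),f(x))\lesssim\tau_m^2$ under (\ref{eq:model}) whenever $G$ has a density bounded by $m$.
\end{thm}

For fixed $m$ and $L$ and small $\epsilon$, the rate over $\mathcal P_s(\beta,L)$ becomes $n^{-\frac{2\beta}{2\beta+d}}\vee\epsilon^2$. The estimator does not need to be told which contamination model holds.

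\section{Discussion}\label{sec:disc}

\subsection{Weaker Shape Constraints}

Unimodality alone does not restore adaptation. The two densities in the impossibility proof of \cite{LG} are a centered Gaussian and a mixture of two centered Gaussians, and both are symmetric and unimodal. Unimodality corresponds to $s=-\infty$. We do not treat finite $s\le-1/d$, where the integrals in Lemma \ref{lem:cap} diverge.

\subsection{Scope of the Optimality Statements}

In Huber's model our optimality statement refers to the two-point risk $\mathcal R$. Theorem \ref{thm:limits}(i) uses total variation neighborhoods, which allow mass to be removed as well as added, and we do not claim it for purely additive contamination. The constants, including $\lambda$, grow quickly with $d$ and have not been optimized. Efficient computation of (\ref{eq:est}) is not addressed.

\section{Proofs}\label{sec:proofs}

We take $x=0$ and write $f_0=f(0)$. Fix a subgradient $\xi$ of $\varphi$ at $0$, and put $\psi(u)=\varphi(u)-\xi^Tu\ge0$. Convexity gives $\varphi(\theta u)\le\theta\varphi(u)$ for $\theta\in(0,1]$, and likewise for $\psi$. Hence $\theta M_t\subset M_{\theta t}$, and
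\begin{equation}\label{eq:scale}
\mu(t)\le\mu(r)\le(r/t)^d\mu(t),\qquad 0<t\le r\le1.
\end{equation}
In particular $\mu$ is continuous, so $\tau$ satisfies both conditions in (\ref{eq:tau}) whenever $\tau<1$. The same applies to $\tau_m$. On $M_t$ we have $0\le\psi\le t$ and $|\varphi|\le1$. Also $h(y)\ge e^{-y}$, so $\mu(1)\le f_0|\{\varphi\le1\}|\le e$. The convex set $\{\varphi\le1\}$ has finite volume and nonempty interior, and is therefore bounded.

\subsection{Geometric Lemmas}

Let $k=1/(2d+2)$. Define $\Gamma(y)=-1$ for $0\le y\le1/k$ and $\Gamma(y)=k^2y$ for $y>1/k$.

\begin{lemma}\label{lem:cap}
(i) There is a closed half-space $H$, with $0$ on its boundary, on which $f\le h(-1)f_0$, and there are constants $C_1$ and $R\ge4$, such that
$$P_f(H)\le C_1\mu(1),\qquad P_f(E\cap H)\le f_0|E|/16\quad\mbox{for every ellipsoid }E\not\subset RM_1.$$
(ii) For every $t\in(0,1]$ there is an affine function $\ell$ with $\ell(0)=t/2$ and $\ell\le\varphi+t$ on $kM_t$, such that $f^*=f_0h(\varphi\vee\ell)$ satisfies
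\begin{equation}\label{eq:cap}
0\le f-f^*\lesssim tf_0,\qquad\int f\,(1-f^*/f)^j\lesssim t^j\mu(t),\quad j=1,2.
\end{equation}
\end{lemma}

\begin{proof}
For (i), let $D=\{\varphi\le k\}$ and $t=1$. For (ii), let $D=\{\varphi\le k,\ \psi\le t/2\}$. In both cases $D$ is a convex body with $0$ in its interior, and $D\cap(-D)\subset M_t$. The norm $N(u)=\|u\|_D+\|-u\|_D$ therefore satisfies $N(u)\ge\|u\|_{M_t}$.

Let $\zeta$ be the centroid of the polar body $D^\circ$, whose support function is $\|\cdot\|_D$. Minkowski's inclusion $-(D^\circ-\zeta)\subset d(D^\circ-\zeta)$, see \cite{Sch}, gives
\begin{equation}\label{eq:mink}
N(u)\le(d+1)\big(\|u\|_D-\zeta^Tu\big).
\end{equation}
In case (i), take $H=\{\zeta^Tu\ge0\}$, or any half-space through $0$ if $\zeta=0$. Here $\|u\|_D\le1\vee(\varphi(u)/k)$. In case (ii), take $\ell(u)=\xi^Tu+\frac t2(1+\zeta^Tu)$. Here $\|u\|_D\le1\vee(\varphi(u)/k)\vee(2\psi(u)/t)$, and on the cap $\{\varphi<\ell\}$ we have $0\le2\psi(u)/t<1+\zeta^Tu$. On $H$ and on the cap respectively, (\ref{eq:mink}) thus yields
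$$N(u)\le(d+1)\big[2\vee(1+\varphi(u)/k)\big]\le k^{-1}\vee k^{-2}\varphi(u).$$
If $N(u)>1/k$, this gives $\varphi(u)\ge k^2N(u)$. If $N(u)\le1/k$, then $\varphi(u)\ge\xi^Tu\ge-k\|-u\|_D\ge-1$, because $\xi^Tv\le\varphi(v)\le k$ for $v\in D$. Therefore
\begin{equation}\label{eq:env}
\varphi(u)\ge\Gamma(N(u))\quad\mbox{on $H$, respectively on the cap.}
\end{equation}

For (i), it follows that $f(u)\le f_0h(\Gamma(\|u\|_{M_1}))\le f_0h(-1)$ on $H$. Since $\alpha<1/d$, the integral $\int_0^\infty h(\Gamma(y))y^{d-1}dy$ is finite, and so $P_f(H)\le C_1\mu(1)$. If $E\not\subset RM_1$, there is a linear form $l$ with $|l|\le\|\cdot\|_{M_1}$ and $\max_El>R$. Mapping $E$ to the unit ball, we see that $P_f(E\cap H)/(f_0|E|)$ is at most the average of $h(\Gamma(R|u_1|))$ over the unit ball. This average tends to zero as $R\to\infty$.

For (ii), we have $f^*=f$ off the cap. On the cap, $\ell-\varphi\le t(1+N)$, since $\zeta\in D^\circ$. Using $(\log h)'(y)=-1/(1+\alpha y)$ and (\ref{eq:env}),
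$$1-\frac{f^*}f\le\frac{\ell-\varphi}{1+\alpha\varphi}\le t\,Q(N),\qquad Q(y)=\frac{1+y}{1+\alpha\Gamma(y)}.$$
When $\alpha>0$ the function $Q$ is bounded, and when $\alpha=0$ the function $h\circ\Gamma$ decays exponentially. So $h(\Gamma(y))Q(y)^j$ is bounded and integrable against $y^{d-1}dy$. As $\{N\le1\}\subset M_t$, we obtain (\ref{eq:cap}). Finally $kM_t\subset D$, so on $kM_t$ we have $\zeta^Tu\le1$ and $\ell\le\varphi+t$.
\end{proof}

The next lemma describes the bias of $T(E)$.

\begin{lemma}\label{lem:bias}
There is a constant $\kappa\in(0,1/4]$ such that the following hold for all ellipsoids $E$ and all $r\in(0,1]$.

(i) If $E\subset M_r/4$, then $\int_Ew(\theta^Tu)f(u)du\ge(1-r/8)f_0|E|$ for every $\theta$.

(ii) We have $w(\xi^Tu)f(u)\le2f_0$ and $\int_Ew(\xi^Tu)f(u)du\le f_0|E|$. If $E\not\subset4M_r$, the integral is at most $(1-2\kappa r)f_0|E|$.
\end{lemma}

\begin{proof}
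(i) Fix $u\in E$, and put $y=\theta^Tu$ and $\varphi_\pm=\varphi(\pm u)$. Then $\varphi_\pm\le1/4$ and $\varphi_++\varphi_-\le r/4$. If $|y|\le1$ and $\alpha>0$, Jensen's inequality gives
$$\frac{w(y)h(\varphi_+)+w(-y)h(\varphi_-)}2=\sum_\pm\frac{1\pm\alpha y}2\Big(\frac{1+\alpha\varphi_\pm}{1\pm\alpha y}\Big)^{-1/\alpha}\ge h\Big(\frac{\varphi_++\varphi_-}2\Big)\ge1-\frac r8.$$
For $\alpha=0$ the same bound is the inequality of arithmetic and geometric means. If $|y|>1$, one of the two weights equals $w(1)\ge e$, so the left side is at least $e^{3/4}/2>1$. Now integrate over $E=-E$.

(ii) Put $y=\xi^Tu$ and $z=y\wedge1\le\varphi(u)$. Then
$$w(y)f(u)=f_0(1+\alpha\bar y)\,\pi(u),\qquad \pi(u)=(1+\alpha z)_+^{1/\alpha}h(\varphi(u))\le1.$$
The first two claims follow, since $\bar y$ is an odd function of $u$.

Next, $\varphi(u)\ge z+r$ implies $\pi(u)\le e^{-r/3}\le1-r/4$. Indeed, either $\pi(u)=0$, or we may use $(\log h)'\le-1/3$ on $(-1/\alpha,2]$. If $u\notin2M_r$, then $\psi(u)+\psi(-u)>2r$ or $\varphi(u)\vee\varphi(-u)>2$. In either case $\pi\le1-r/4$ at one of the points $\pm u$.

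If $E\not\subset4M_r$, choose a linear form with $|l|\le1$ on $M_r$ and $\max_El>4$. The symmetric set $\{u\in E:|l(u)|>\frac12\max_El\}$ avoids $2M_r$ and has volume $c_d|E|$, where $c_d>0$ depends only on $d$. Since $1+\alpha\bar y\ge1-\alpha>0$, the integral is at most $(1-(1-\alpha)c_dr/8)f_0|E|$.
\end{proof}

\subsection{Proofs of the Upper Bounds in Theorem \ref{thm:main} and Theorem \ref{thm:struct}}

Let $b=(4\sqrt d)^{-d}$. By John's theorem \cite{Sch}, $M_r/4$ contains an ellipsoid $J_r$ of volume $v_r=b|M_r|$. Let $A=8C_1+13$, let $B$ be the smallest power of two with $B\kappa\ge4$, and set
\begin{equation}\label{eq:lambda}
\lambda=A(4B)^d/b.
\end{equation}
Call $t$ dyadic if $t\in\{1,\frac12,\frac14,\dots\}$, and in that case write $\mathcal D=\{t,2t,4t,\dots,1\}$. The core of the proof is deterministic.

\begin{lemma}\label{lem:det}
Let $t$ be dyadic, and suppose that

(a) $T(J_r)\ge f_0|J_r|/(1+r)$ for all $r\in\mathcal D$;

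(b) $T(E)\le(1+t)f_0|E|$ whenever $|E|\ge v_t/\lambda$;

(c) $T(E)\le(1-\kappa r)f_0|E|$ whenever $r\in\mathcal D$ and $|E|>4^d|M_r|$;

(d) $T(E)\le A\mu(1)$ for all $E$.

\noindent Then $\rho(\wh f(0),f_0)\le|f_0/\wh f(0)-1|\le3t$.
\end{lemma}

\begin{proof}
Put $\sigma=f_0S$ and $U(v)=2\sigma(v)-\sigma(\lambda v)$, so that $f_0/\wh f(0)=\sup_vU(v)$. Since $T$ is monotone under inclusion, we may use $J_r$ or a dilate of it in the definition of $S$. By (a),
\begin{equation}\label{eq:sig}
\sigma(v)\le(1+r)\,(1\vee v/v_r),\qquad r\in\mathcal D.
\end{equation}
Together with (b), this gives $U(v_t/\lambda)\ge2/(1+t)-(1+t)\ge1-3t$.

It remains to show that $U\le1+t$ everywhere. For $v\le v_t$, monotonicity gives $U(v)\le\sigma(v)\le1+t$. For $v>v_t$, let $r$ be the largest element of $\mathcal D$ with $v_r<v$.

Suppose $Br\le1$. Then $v\le v_{2r}$, so $\sigma(v)\le1+2r$. By (\ref{eq:scale}), $\lambda v>\lambda bB^{-d}|M_{Br}|\ge4^d|M_{Br}|$. Hence (c) gives $\sigma(\lambda v)\ge1+\kappa Br\ge1+4r$, and $U(v)\le1$.

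Suppose $Br>1$. Then (\ref{eq:sig}) and (\ref{eq:scale}) give $\sigma(v)\le2v/v_r\le2B^dv/(b|M_1|)$. By (d), $\sigma(\lambda v)\ge\lambda v/(A|M_1|)$. Hence $U(v)\le0$ by (\ref{eq:lambda}).
\end{proof}

To verify (a)--(d) without losing a logarithm, we use a localized deviation bound. The function classes below are indexed measurably by Euclidean parameters, and we omit routine measurability details.

\begin{lemma}\label{lem:vc}
Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Let $\mathcal A$ be a VC-subgraph class of nonnegative functions with an envelope $F\le4$. For $\eta\in(0,1]$ and $q>0$,
$$\mathbb P\big(\exists a\in\mathcal A:\ |P_na-Pa|>\eta(Pa+q)\big)\le C(1+PF/q)\,e^{-cn\eta^2q},$$
where $c$ and $C$ depend only on the VC index.
\end{lemma}

\begin{proof}
Consider a subclass with $\sup Pa^2\le\varsigma^2\le PF^2$, and let $W$ be the supremum of $|P_na-Pa|$ over it. The maximal inequality \cite[Corollary 5.1]{CCK} gives $\E W\lesssim\varsigma\sqrt{\Lambda/n}+\Lambda/n$ for $\Lambda\ge\log(2PF^2/\varsigma^2)$. Talagrand's inequality in the form of \cite{Bou} gives $W\lesssim\E W+\varsigma\sqrt{z/n}+z/n$ with probability at least $1-e^{-z}$.

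For $j\ge0$, apply these to $\{a:Pa\le2^jq\}$, with
$$\varsigma^2=2^{j+2}q\wedge PF^2,\qquad\Lambda=\log(2+2PF/q),\qquad z=c2^jn\eta^2q-\Lambda.$$
For small $c$ we get $W\le\eta2^{j-1}q$, except with probability at most $e^{-z}$. This statement is trivially true if $z\le0$. Every $a$ belongs to one of these subclasses with $2^{j-1}q\le Pa+q$. Summing over $j$ proves the claim if $n\eta^2q\ge1$. Otherwise the claim is trivial for large $C$.
\end{proof}

\begin{lemma}\label{lem:key}
There is a constant $c_0>0$ such that the following holds for every dyadic $t$. Let $Y_1,\dots,Y_n$ be i.i.d.\ from a law $P$ whose density $p$ satisfies
\begin{equation}\label{eq:p}
(1-c_0t)f\le p\le f+c_0tf_0,\qquad\int(p-f)_+\le\mu(1).
\end{equation}
With probability at least $1-Ce^{-cnt^2\mu(t)}$, every data set obtained by changing at most $c_0nt\mu(t)$ of the $Y_i$ gives $\rho(\wh f(0),f_0)\le3t$.
\end{lemma}

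\begin{proof}
Let $q=b\mu(t)/\lambda$. For $r\in\mathcal D$, let $\mathcal A_r$ consist of the functions
$$w(\theta^Tu)\one_{J_r}(u),\quad\theta\in\R^d,\qquad\mbox{and}\qquad w(\xi^Tu)\one_E(u),\quad E\subset RM_r.$$
Add to $\mathcal A_1$ the function $4\cdot\one_H$ and all functions $4\cdot\one_{E\cap H}$. Since $w$ is monotone, these are VC-subgraph classes with index bounded in terms of $d$. By Lemmas \ref{lem:cap}(i) and \ref{lem:bias}(ii), (\ref{eq:p}) and (\ref{eq:scale}), the class $\mathcal A_r$ has an envelope with $PF\lesssim\mu(r)\lesssim(r/t)^dq$.

Let $\eta$ be a small constant. By Lemma \ref{lem:vc}, the event
\begin{equation}\label{eq:event}
|P_na-Pa|\le\eta r(Pa+q)\quad\mbox{for all }r\in\mathcal D\mbox{ and }a\in\mathcal A_r
\end{equation}
fails with probability at most $C\sum_{j\ge0}2^{jd}\exp(-c4^jnt^2\mu(t))$. We may assume $nt^2\mu(t)\ge1$, and then this sum is at most $Ce^{-cnt^2\mu(t)}$. We show that (\ref{eq:event}) implies (a)--(d).

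Let $\wh P$ be the empirical measure of the modified data, so that $|\wh Pa-P_na|\le4c_0t\mu(t)$. Consider $a\in\mathcal A_r$ defined through an ellipsoid $E$ with $f_0|E|\ge q$, where $E=J_r$ for functions of the first kind. In every case $af\le4h(-1)f_0\one_E$. Hence (\ref{eq:p}) gives $|Pa-P_fa|\lesssim c_0tf_0|E|$, and we also have $Pa+q\lesssim f_0|E|$ and $\mu(t)\lesssim f_0|E|$. For small enough $\eta$ and $c_0$, it follows that
\begin{equation}\label{eq:dev}
|\wh Pa-P_fa|\le\tfrac12\kappa rf_0|E|.
\end{equation}

By Lemma \ref{lem:bias}(i) and (\ref{eq:dev}), $T(J_r)\ge(1-r/4)f_0|J_r|$. This proves (a).

Sending $\theta$ to infinity along the inner normal of $H$ shows that $T(E)\le4\wh P(E\cap H)$. By (\ref{eq:event}) and (\ref{eq:p}),
$$4\wh P(H)\le8P(H)+q+4\mu(1)\le(8C_1+13)\mu(1).$$
This proves (d).

For (b) and (c), let $f_0|E|\ge q$. There are three cases.
\begin{itemize}
\item If $E\subset4M_t$, then Lemma \ref{lem:bias}(ii) and (\ref{eq:dev}) give $T(E)\le(1+t)f_0|E|$. Condition (c) does not apply to $E$.
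\item If $E\not\subset RM_1$, then Lemma \ref{lem:cap}(i) and (\ref{eq:dev}) give $T(E)\le(1/4+\kappa/2)f_0|E|\le(1-\kappa)f_0|E|$.
\item Otherwise, let $r'$ be the largest element of $\mathcal D$ with $E\not\subset4M_{r'}$. Then $E\subset RM_{2r'\wedge1}$. Lemma \ref{lem:bias}(ii) and (\ref{eq:dev}) give $T(E)\le(1-2\kappa r'+\kappa r')f_0|E|$. If $|E|>4^d|M_r|$, then $r'\ge r$.
\end{itemize}
So (b) and (c) hold, and Lemma \ref{lem:det} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each of the three sampling models, the data can be coupled with an i.i.d.\ sample $Y_1,\dots,Y_n$ from $f$. The number $n'$ of changed points is either at most $n\epsilon$ or stochastically dominated by ${\rm Binomial}(n,\epsilon)$.

Let $K\ge2/c_0$ be such that $K\tau\le1$, and let $t$ be the dyadic number in $[K\tau,2K\tau)$. Then $nt^2\mu(t)\ge K^2$ and $c_0t\mu(t)\ge2\epsilon$. Chernoff's bound gives $\mathbb P(n'>c_0nt\mu(t))\le e^{-cnt\mu(t)}\le e^{-cK^2}$. Lemma \ref{lem:key} with $p=f$ now gives
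$$\mathbb P\big(\rho(\wh f(0),f_0)>6K\tau\big)\le Ce^{-cK^2}.$$
This is trivial if $K\tau>1$, and it extends to $K<2/c_0$ on enlarging $C$. Integration gives $\E\rho^2\lesssim\tau^2$, and Theorem \ref{thm:rate} identifies $\tau^2$ with $\mathcal R$ up to constants.

For the uniform statement, let $\mathcal A$ consist of all translates of the functions $w(\theta^Tu)\one_E$, $4\cdot\one_{E\cap H}$ and $4\cdot\one_H$, over all $\theta$, ellipsoids $E$ and half-spaces $H$. Apply Lemma \ref{lem:vc} with $F=4$, once for each dyadic $t\ge n^{-1/2}$. For a large constant $C'$, with probability at least $1-1/n$, we have both $n'\le2n\epsilon+C'\log n$ and
$$|P_na-P_fa|\le\eta t\Big(P_fa+\frac{C'\log n}{nt^2}\Big)\quad\mbox{for all such $t$ and all }a\in\mathcal A.$$
Given $x$, let $\tau'=\tau_{f,x}(n/\log n,\epsilon)$ and let $K$ be a large constant. We may assume $K\tau'\le1$, and we take the dyadic $t\in[K\tau',2K\tau')$. Then $nt^2\mu(t)\ge K^2\log n$ and $t\mu(t)\ge K\epsilon$. It follows that $t\ge n^{-1/2}$, that (\ref{eq:event}) holds at $x$, and that $n'\le c_0nt\mu(t)$. The proof of Lemma \ref{lem:key} then bounds the error at $x$ by $3t$.
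\end{proof}

\begin{proof}[Proof of the risk bound in Theorem \ref{thm:struct}]
Assume $\tau_m<1$. If $\epsilon\le\tau_m\mu(\tau_m)$, then $\tau\le\tau_m$ and Theorem \ref{thm:main} applies. Otherwise $\epsilon m\le\tau_mf_0$, and hence $\epsilon\le\tau_m$. The mixture density then satisfies (\ref{eq:p}) for every dyadic $t\ge\tau_m/c_0$, because $\epsilon\le\mu(1)$. Apply Lemma \ref{lem:key} with no changed points, and integrate the tail bound as before.
\end{proof}

\subsection{Proof of Lemma \ref{lem:alt}}

We construct a convex $\varphi^*\ge\varphi$ with $\varphi^*(0)\in[0,1/2]$ and $\varphi^*\le\varphi+2t$ on $kM_t$, such that $f^*=f_0h(\varphi^*)$ satisfies (\ref{eq:cap}). We set $Z=\int f^*$ and $\wt f=f^*/Z$, and we check that $Z\gtrsim1$ and $\rho(\wt f(0),f_0)\gtrsim t$.

The remaining claims follow from these properties. The bounds on $1-Z$ and $f-Z\wt f$ are contained in (\ref{eq:cap}), and
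$$\chi^2(\wt f,f)\le Z^{-2}\int f(1-f^*/f)^2\lesssim t^2\mu(t).$$
The function associated with $(\wt f,0)$ is $\wt\varphi=(\varphi^*-\varphi^*(0))/(1+\alpha\varphi^*(0))$. On $kM_t$ it satisfies $\wt\varphi(u)+\wt\varphi(-u)\le5t$ and $\wt\varphi\le3$. Hence $\wt M_t\supset(k/5)M_t$. Since $\wt f(0)\ge h(1/2)f_0$, we get $\wt\mu(t)\gtrsim\mu(t)$.

\emph{Case 1: $\mu(t)\le c_1$, for a small constant $c_1$.} Take $\varphi^*=\varphi\vee\ell$ from Lemma \ref{lem:cap}(ii). For small $c_1$, (\ref{eq:cap}) gives $Z\ge1-t/8$. Since $h(t/2)\le e^{-t/3}\le1-t/4$, we obtain $\wt f(0)/f_0=h(t/2)/Z\le1-t/8$.

\emph{Case 2: $\mu(t)>c_1$.} Here renormalization could cancel the effect of a cut, so we use a different perturbation. Write $\|\cdot\|$ for $\|\cdot\|_{M_1}$. If $\varphi(u)\le1$, then $\{\varphi\le1\}$ contains the sets $(\theta u+M_1)/2$ for $\theta\in[0,1]$, and at least $\|u\|/3$ of them are disjoint. Since $|\{\varphi\le1\}|\le e|M_1|/c_1$, we get $\|u\|\le C_2$ for a constant $C_2\ge1$. By convexity,
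$$\|u\|\le C_2\,(1\vee\varphi(u))\quad\mbox{for all }u.$$
Set $\varphi^*=\varphi+t\Delta$, where $\Delta(u)=(\varphi(u)+\|u\|/C_2)_+$. The function $\Delta$ is convex, vanishes at $0$ and on $\{\varphi\le-1\}$, and is at most $2(1\vee\varphi)$. Therefore
$$1-\frac{f^*}f\le2t\,\frac{1\vee\varphi}{1+\alpha\varphi}\,\one_{\{\varphi>-1\}}.$$
This gives $f-f^*\lesssim tf_0$. For $\alpha>0$ the right side is at most $Ct$. For $\alpha=0$ we have $\int_{\{\varphi>1\}}f\varphi^2\lesssim f_0\int e^{-\|u\|/(2C_2)}du\lesssim1$. In both cases (\ref{eq:cap}) follows, because $\mu(t)>c_1$.

On $M_1$ we have $\varphi^*\le3$, so $Z\ge h(3)c_1$. Since $\varphi(u)+\varphi(-u)\ge0$, the set $\{u\in M_1:\varphi(u)\ge0,\ \|u\|\ge1/2\}$ has volume at least $|M_1|/4$. On this set $\Delta\ge1/(2C_2)$, and so $f-f^*\gtrsim tf_0$. As $f^*(0)=f_0$, we conclude that $\rho(\wt f(0),f_0)=1-Z\gtrsim t$.\qed

\subsection{Proofs of the Local Minimax Rates in Theorem \ref{thm:rate} and Theorem \ref{thm:struct}}

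We treat both results together. The value $m=\infty$ stands for arbitrary $G$, and $\tau$ stands for $\tau_m$.

\emph{Lower bound.} Apply Lemma \ref{lem:alt} with $t=c_2\tau$, for a small constant $c_2\le1/2$. One of the two conditions defining $\tau$ fails at $\tau/2$.

If the first fails, then $n\chi^2(\wt f,f)\lesssim c_2^2$. Take $G=P_f$ under both hypotheses. For small $c_2$, the laws of the two samples are within total variation distance $1/2$.

If the second fails, then $1-Z\le\epsilon$ and $f-Z\wt f\le\epsilon m/2$ for small $c_2$. Hence $g=(f-(1-\epsilon)\wt f)/\epsilon$ is a density, $g\le f+(f-Z\wt f)/\epsilon\le m$, and
\begin{equation}\label{eq:same}
(1-\epsilon)\wt f+\epsilon g=f=(1-\epsilon)f+\epsilon f.
\end{equation}

In both cases the two errors of any test sum to at least $1/2$. Since $\rho$ is a metric, every estimator has risk at least $\rho^2(\wt f(0),f_0)/16\gtrsim\tau^2$ under one of the hypotheses.

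\emph{Upper bound.} Fix $\wt f\in\F$ and put $\Delta=\rho(\wt f(0),f_0)$. Let $K$ be a large constant. If $\Delta\le K\tau$, use the constant estimator $f_0$. Otherwise $\tau<1/K$. Set $\delta=(1-\alpha)\Delta$ and $t=\delta/4$, and write $\wt f=f_0h(\phi)$ with $\phi$ convex. Since $|\log h(y)|\le|y|/(1-\alpha)$ for $|y|\le1$, we have $|\phi(0)|\ge\delta$.

Let $W=\{u\in M_t:\phi(u)-\xi^Tu<\delta\}$. If $|W|\le|M_t|/2$, put $V=M_t\setminus W$. On this set $\phi\ge\varphi+\delta/2$. If $|W|>|M_t|/2$, then $W$ contains a pair $\pm u$. This forces $\phi(0)<\delta$, and hence $\phi(0)\le-\delta$. Put $V=W/4$. On this set convexity gives $\phi(u)\le\xi^Tu-\delta/2\le\varphi(u)-\delta/2$.

We have $|\varphi|\le1$ on $M_t$ and $|h'|\ge c$ on $(-1/\alpha,2]$. In both cases, therefore,
$$P_f(V)\lesssim\mu(t),\qquad D:=|P_{\wt f}(V)-P_f(V)|\gtrsim t\mu(t).$$
By the definition of $\tau$, either $\epsilon\le\tau\mu(t)$, or $\epsilon m\le\tau f_0$ and $\epsilon\le\tau$. Under either hypothesis, contamination thus changes the probability of $V$ by at most $C\tau(\mu(t)+D)$. This is at most $D/4$ for large $K$.

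Output $f_0$ if the empirical frequency of $V$ is within $D/2$ of $P_f(V)$, and output $\wt f(0)$ otherwise. By Chebyshev's inequality, the error probability is at most
$$\frac{C(\mu(t)+D)}{nD^2}\lesssim\frac1{nt^2\mu(t)}\le\frac{\tau^2}{t^2}.$$
The risk is at most $C\Delta^2\tau^2/t^2\lesssim\tau^2$.\qed

\subsection{Proofs of Corollary \ref{cor:holder} and Theorem \ref{thm:limits}}

\begin{proof}[Proof of Corollary \ref{cor:holder}]
For $f\in\mathcal P_s(\beta,L)$ we have $|f(u)-f_0|\le L\|u\|$ and $|f(u)+f(-u)-2f_0|\le2L\|u\|^\beta$. For $\|u\|\le1/(2L^2)$, the ratio $f(u)/f_0$ lies in $[1/2,3/2]$, where $h^{-1}$ has a bounded second derivative. For such $u$, it follows that $|\varphi(u)|\le C_L\|u\|$ and $\varphi(u)+\varphi(-u)\le C_L\|u\|^\beta$. Hence $\mu(t)\ge c_Lt^{d/\beta}$, and Theorem \ref{thm:main} gives the upper bound.

In the lower bound, constants may depend on $\beta$. Let $f\propto h(\|u\|^\beta)$ and $\wt f\propto h(\varphi_\delta)$, where $\varphi_\delta(u)=\|u\|^\beta$ for $\|u\|>\delta$. For $\|u\|\le\delta$, put
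$$\varphi_\delta(u)=\begin{cases}\frac\beta2\delta^{\beta-2}\|u\|^2+(1-\frac\beta2)\delta^\beta,&\beta<2,\\ \|u\|^2+\delta^2b_0(u/\delta),&\beta=2.\end{cases}$$
Here $b_0\ge0$ is smooth and supported in the unit ball, with $b_0(0)>0$ and Hessian of norm at most one. Then $\varphi_\delta$ is convex and $\varphi_\delta(u)\ge\|u\|^\beta$. Both densities lie in $\mathcal P_s(\beta,L)$ for large $L$, uniformly in $\delta\le1$.

The perturbation has size $\delta^\beta$ on a set of volume of order $\delta^d$. For small $\delta$ we thus have $\rho(\wt f(0),f(0))\gtrsim\delta^\beta$, $\chi^2(\wt f,f)\lesssim\delta^{2\beta+d}$, and $Z\wt f\le f$ with $1-Z\lesssim\delta^{\beta+d}$. Take $\delta=c(n^{-1/(2\beta+d)}\vee\epsilon^{1/(\beta+d)})$ and repeat the lower bound argument of the preceding subsection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
(i) We follow the constrained risk argument of \cite{BrL}. Let $K'>1$ be large, and assume $\delta\le K'^{-1/2}$. Let $t$ be the smallest number in $[c_2\tau,1]$ with $nt^2\mu(t)\ge K'$. It exists because $\sqrt{K'}\tau$ qualifies. Take $\wt f$ from Lemma \ref{lem:alt}.

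If $t=c_2\tau$, the first condition in (\ref{eq:tau}) holds at $\tau/2$, so the second fails there. As before, $\TV(P_{\wt f},P_f)\le1-Z\le\epsilon$, and the hypothesis applies to $P=P_{\wt f}$. If $t>c_2\tau$, then $nt^2\mu(t)=K'$ and $(1+\chi^2(\wt f,f))^n\le e^{CK'}$. In this case we use the hypothesis at $P=P_f$ and the Cauchy--Schwarz inequality. In both cases,
$$\E_{\wt f^n}\,\rho(\check f,f_0)\le e^{CK'}\sqrt\delta\,\tau.$$
For $\delta$ small in terms of $K'$, the triangle inequality gives $\E_{\wt f^n}\rho^2(\check f,\wt f(0))\ge ct^2$, with $c$ independent of $K'$.

On the other hand, (\ref{eq:scale}) and $\wt\mu(t)\gtrsim\mu(t)$ give $n(\theta t)^2\wt\mu(\theta t)\gtrsim\theta^{d+2}K'$ for $\theta\le1$. Hence $\tau_{\wt f,0}(n,0)\lesssim K'^{-1/(d+2)}t$. The claim follows on taking $K'$ large in terms of $K$.

(ii) Apply Lemma \ref{lem:alt} with $t=c_2\tau_{f,0}(\infty,\epsilon)$, so that (\ref{eq:same}) holds. A sample from $f$ then follows (\ref{eq:model}) both with density $f$ and with density $\wt f$. With probability at least $1-2\gamma$ the interval contains both $f_0$ and $\wt f(0)$, which are at distance at least $ct$.
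\end{proof}

\end{document}
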